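# On the Edge Contraction Heuristic for the Metric MAX-CUT Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the metric MAX-CUT problem, the edge weights of a complete graph obey the triangle inequality, and one seeks a split of the vertices that separates as much weight as possible. The edge contraction heuristic of Kahruman, Kolotoglu, Butenko and Hicks is known to achieve at least 1/3 of the optimum. This paper shows that its approximation ratio on metric instances is exactly 4/9. The worst-case instances are nearly bipartite and do not rely on tie-breaking. They also show that contracting an $n$-vertex metric instance to $o(n)$ vertices and then finishing optimally cannot give a ratio above 1/2. For weights of negative type, such as Euclidean distances, the heuristic cuts at least 4/9 of the total weight, and its $k$-cut version cuts at least a fraction $1-9/(8k)$. The first constant is best possible, and so is the second when 3 divides $k$.

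## 1 Introduction

Consider a complete graph on a set $V$ of $n\ge2$ vertices, with edge weights $w_{ij}\ge0$ and $w_{ii}=0$. For disjoint $X,Y\subseteq V$, let $w(X,Y)$ be the total weight of the edges between $X$ and $Y$, and let $w(X)$ be the total weight inside $X$. The MAX-CUT problem asks for

$$W^*=\max_{S\subseteq V} w(S,V\setminus S).$$

We write $W=w(V)$. An instance is *metric* if $w_{ij}\le w_{il}+w_{lj}$ for all $i,j,l$. Distinct points may be at distance zero.

Kahruman, Kolotoglu, Butenko and Hicks [7] introduced a worst-out greedy method, the *edge contraction heuristic*. It starts with every vertex as a separate *cluster*. While more than two clusters remain, it merges two clusters $X,Y$ for which $w(X,Y)$ is smallest, breaking ties arbitrarily. The last two clusters form the output cut, whose weight we denote by $W_c$.

It is proved in [7] that $W_c\ge W/3$, and the tightness of this bound is left open there. In the experiments of [7], the heuristic usually lost to the Sahni-Gonzalez algorithm, but it won on five of the nine distance tables taken from TSPLIB. This raises the question of how far the bound 1/3 can be improved when the weights are distances.

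In this paper, we show that the answer for metric instances is exactly 4/9. The guarantee requires a comparison with the optimal cut itself, because $W_c\ge\frac49W$ is false for general metrics. The matching instances look very easy: apart from a small fraction of the vertices, they consist of two tight groups that lie far apart. The few remaining vertices cause the heuristic to mix the two groups almost completely.

Section 2 reviews earlier work and the facts about metrics that we use. The guarantee is proved in Section 3, and the matching instances are constructed in Section 4. Section 5 treats the maximum $k$-cut version for weights of negative type. Section 6 concludes.

## 2 Construction algorithms and metric instances

The *approximation ratio* of an algorithm on a class of instances is the infimum of its cut weight divided by $W^*$, over all runs on instances in the class with $W^*>0$.

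Sahni and Gonzalez [8] gave a best-in algorithm that puts two vertices on opposite sides and then places the others greedily. It always cuts at least $W/2$. So do its variants SG1, SG2 and SG3 from [7], which begin by separating the ends of a heaviest edge. The triangle inequality does not help these algorithms in the worst case. Take the points $-1$ and $1$ on the real line, followed by $N$ points at $0$. All four algorithms separate $-1$ from $1$ and obtain $N+2$, while $W^*\ge2N$. Their ratio on metric instances is therefore 1/2.

Less has been published about edge contraction. The experiments in [7] include instances with $W_c<W/2$. Hassin and Leshenko [5] proposed a differencing variant, and Wu, Wang and Zuo [10] a signed variant. Wang, Wu and Zuo [9] placed these methods in a common framework, and still record 1/3 as the guarantee for the original heuristic. We know of no published improvement for metric or Euclidean instances. Metric MAX-CUT itself has a randomized approximation scheme, due to Fernandez de la Vega and Kenyon [3], so our results concern the power of the greedy rule and not the approximability of the problem.

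We need two standard notions from the theory of finite metrics [2]. Weights $d_{ij}$ are of *negative type* if

$$\sum_{i<j}b_ib_jd_{ij}\le0\qquad\text{for all real } b \text{ with }\sum_i b_i=0. \tag{1}$$

Euclidean and rectilinear distances in any dimension are of negative type. The *cut metric* of a set $S$ has $d_{ij}=1$ if exactly one of $i,j$ lies in $S$, and $d_{ij}=0$ otherwise. It satisfies (1), since the sum then equals $-(\sum_{i\in S}b_i)^2$. We also use the known description of the extreme rays of the small metric cones.

**Fact** (see [1, 2]). *Every metric on four points is a non-negative combination of cut metrics, and hence is of negative type. Every metric on five points is a non-negative combination of cut metrics and shortest-path metrics of copies of $K_{2,3}$.*

## 3 The guarantee for the edge contraction heuristic

We treat two cases together, and color the vertices differently in each.

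- **Case M.** The weights are metric, and the two sides of an optimal cut are the two color classes.
- **Case N.** The weights are of negative type, and every vertex has its own color.

Let $f(X)$ be the weight of the edges inside $X$ whose ends have different colors. Let $w_=(X,Y)$ be the weight of the edges between $X$ and $Y$ whose ends have the same color. For disjoint $X$ and $Y$,

$$f(X\cup Y)=f(X)+f(Y)+w(X,Y)-w_=(X,Y). \tag{2}$$

In Case M we have $f(V)=W^*$. In Case N we have $f(X)=w(X)$ and $w_=(X,Y)=0$.

A metric on five points can violate (1). The first lemma gives a substitute that holds for all of them.

**Lemma 1.** *Let $d$ be a metric on $\{1,\dots,5\}$. Let $a_1,\dots,a_5\ge0$ satisfy $a_1+a_2=a_3+a_4+a_5$, and put $D_{ij}=a_ia_jd_{ij}$. Then for every $\rho\in[0,1]$,*

$$D_{12}+\rho^2D_{34}+D_{35}+D_{45}\le\sum_{i=1}^{2}\sum_{j=3}^{5}D_{ij}+\rho\,(D_{13}+D_{24}). \tag{3}$$

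*Proof.* The inequality is linear in $d$, so it suffices to check the two kinds of metric in the Fact. For a cut metric, apply (1) with $b=(a_1,a_2,-a_3,-a_4,-a_5)$. This shows that $D_{12}+D_{34}+D_{35}+D_{45}$ is at most the double sum, which implies (3).

For a $K_{2,3}$ metric, all distances between distinct points lie in $[1,2]$. If $a_1+a_2=0$ there is nothing to prove, so scale to $a_1+a_2=1$. Since $\rho^2\le\rho$, it suffices to show that

$$2a_1a_2+2\rho a_3a_4+2a_5(1-a_5)\le1+\rho\,(a_1a_3+a_2a_4). \tag{4}$$

Both sides are affine in $\rho$, so we check the endpoints. For $\rho=0$, each of the two remaining terms on the left is at most 1/2.

For $\rho=1$, put $x=\min\{a_1,a_2\}$ and $y=a_3+a_4=1-a_5$. The left side of (4) is at most $2x(1-x)+y^2/2+2y(1-y)$, and the right side is at least $1+xy$. The right side minus the left side is therefore at least

$$1-2x+2x^2+\tfrac32y^2-(2-x)y\;\ge\;1-2x+2x^2-\frac{(2-x)^2}{6}\;=\;\frac{11x^2-8x+2}{6}\;>\;0.\qquad\square$$

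Part (a) of the next lemma is the familiar reverse Cauchy-Schwarz inequality for distances of negative type, applied in Case M to four points at a time. Part (b) will let us use the greedy choice.

**Lemma 2.** *In Cases M and N, the following hold for disjoint non-empty sets of vertices.*

*(a) For any $X,Y$, we have $w(X,Y)\ge2\sqrt{f(X)f(Y)}$.*

*(b) If $w(X,Y)\le\min\{w(X,Z),w(Y,Z)\}$, then $f(X\cup Y)\le w(X,Z)+w(Y,Z)$.*

*Proof.* In Case M, let $X_1,X_2$ and $Y_1,Y_2$ be the parts of $X$ and $Y$ of colors 1 and 2. Choose vertices $v_1,v_2,v_3,v_4$ independently and uniformly from $X_1,X_2,Y_1,Y_2$, respectively. If a part is empty, use any vertex in its place; its coefficient below will be zero.

(a) Put $\lambda=|X|/|Y|$. We claim that

$$f(X)+\lambda^2f(Y)\le\lambda\, w(X,Y).$$

In Case N, this is (1) with $b$ equal to $1$ on $X$, $-\lambda$ on $Y$, and $0$ elsewhere. In Case M, the Fact allows us to apply (1) to $v_1,\dots,v_4$ with $b=(|X_1|,|X_2|,-\lambda|Y_1|,-\lambda|Y_2|)$. Taking expectations gives the claim. Its left side is at least $2\lambda\sqrt{f(X)f(Y)}$, so (a) follows.

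(b) We first show that if $\lambda\ge1$ and $\mu\ge0$ satisfy $|X|=\lambda|Y|+\mu|Z|$, then

$$f(X)+f(Y)+\lambda\mu\, w(Y,Z)\le\lambda\, w(X,Y)+\mu\, w(X,Z)+w_=(X,Y). \tag{5}$$

In Case N, apply (1) with $b$ equal to $1,-\lambda,-\mu$ on $X,Y,Z$, and use $\lambda^2w(Y)\ge w(Y)$ and $\mu^2w(Z)\ge0$. In Case M, also choose $v_5$ uniformly from $Z$, independently of the other vertices. Apply Lemma 1 to $v_1,\dots,v_5$ with

$$(a_1,\dots,a_5)=(|X_1|,\,|X_2|,\,\lambda|Y_1|,\,\lambda|Y_2|,\,\mu|Z|),\qquad\rho=1/\lambda.$$

The expectations of $D_{12}$, $\rho^2D_{34}$ and $D_{35}+D_{45}$ are the three terms on the left of (5). The double sum has expectation $\lambda w(X,Y)+\mu w(X,Z)$, and $\rho(D_{13}+D_{24})$ has expectation $w_=(X,Y)$. This proves (5).

Now write $m=w(X,Y)$, $A=w(X,Z)$ and $B=w(Y,Z)$. By (2) and (5),

$$f(X\cup Y)\le(1+\lambda)m+\mu A-\lambda\mu B.$$

By symmetry, we may assume that $|X|\ge|Y|$. If $|X|\le|Y|+|Z|$, take $\lambda=1$ and $\mu=(|X|-|Y|)/|Z|\in[0,1]$. Then

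$$f(X\cup Y)\le2m+\mu(A-B)\le2\min\{A,B\}+|A-B|=A+B.$$

Otherwise, take $\mu=1$ and $\lambda=(|X|-|Z|)/|Y|>1$. Since $m\le B$,

$$f(X\cup Y)\le A+m+\lambda(m-B)\le A+B.\qquad\square$$

**Lemma 3.** *In Cases M and N, any two clusters $S,T$ that are present at the same stage of the heuristic satisfy*

$$w(S,T)\ge\max\left\{f(S),\ f(T),\ 2\sqrt{f(S)f(T)}\right\}.$$

*Proof.* By Lemma 2(a) and symmetry, we need only show that $f(S)\le w(S,T)$. This is clear if $S$ is a single vertex. Otherwise, $S$ was created by merging two clusters $X$ and $Y$. At that step, $T$ was a union of other clusters. Since $w(X,Y)$ was the smallest weight between two clusters, it is at most $w(X,T)$ and at most $w(Y,T)$. Apply Lemma 2(b) with $Z=T$. $\square$

**Theorem 1.** *Every run of the edge contraction heuristic on a metric instance satisfies*

$$W_c\ge\tfrac49W^*.$$

*Every run on an instance of negative type satisfies $W_c\ge\frac49W$.*

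*Proof.* Let $S,T$ be the final clusters, named so that $F=f(S)\ge f(T)$. By Lemma 3, $F\le W_c$ and $4Ff(T)\le W_c^2$. If $F\le W_c/2$, then $f(S)+f(T)\le W_c$. Otherwise,

$$f(S)+f(T)\le F+\frac{W_c^2}{4F}\le\frac54W_c,$$

because the middle expression increases with $F$ on $[W_c/2,W_c]$. In either event, (2) gives $f(V)\le\frac94W_c$. Recall that $f(V)=W^*$ in Case M and $f(V)=W$ in Case N. $\square$

The second bound of Theorem 1 is best possible. Give all edges weight 1, as for the vertices of a regular simplex, and let $n=3m$ with $m$ a power of two. The heuristic always merges two smallest clusters, so it reaches three clusters of size $m$. Hence $W_c=2m^2$, and $W_c/W\to4/9$.

That bound does not extend to all metrics. Take six blocks $B_1,\dots,B_6$ of $m$ vertices each, with weight 2 between $B_1$ and $B_2$ and weight 1 elsewhere. One valid run builds the six blocks by repeated doubling, and then merges $B_3$ with $B_4$, $B_5$ with $B_6$, and $B_1$ with $B_2$. It ends with $W_c=8m^2$, while $W=19m^2-3m$. Thus $W_c/W\to8/19<4/9$.

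## 4 Worst-case metric instances

In the simplex example, $W^*$ is only about $W/2$. To match the first bound of Theorem 1, we will produce the same final merges on a metric with $W^*$ close to $W$.

To see the idea, suppose that all vertices lie at two locations at distance 1. Describe a cluster by its numbers $(\alpha,\beta)$ of vertices at the two locations. The weight between two clusters is

$$\alpha\beta'+\beta\alpha'\ge2\sqrt{\alpha\beta}\,\sqrt{\alpha'\beta'},$$

with equality when their proportions agree. We prescribe a tree of merges in which siblings have almost the same proportions, and we perturb the metric slightly to restore equality for siblings. The heuristic then always merges two clusters with the smallest values of $\sqrt{\alpha\beta}$. This ordering is modeled on Huffman's algorithm [6] and Gallager's sibling property [4]. Over many levels, the small differences in proportions accumulate, so almost all the mass at the leaves is nearly pure while the root is evenly mixed.

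**Parameters.** Fix $0<\varepsilon\le1/10$ and a rational $q>1$ with $q^5\le1+\varepsilon^2/2$. Let $J$ be the least positive integer for which

$$\eta=\frac1{1+q^{2J}}\le\varepsilon.$$

Minimality gives $\eta\ge\varepsilon/q^2\ge\varepsilon/2$, and so

$$q^5\le1+2\eta^2. \tag{6}$$

Choose a multiple $H$ of $J$ with $(1-3^{-J})^{H/J}\le\varepsilon$.

**The forest.** Take $r\ge3$ complete binary trees of height $H$. Each node $v$ receives an integer *position* $p(v)$ and a *size* $s(v)$, as follows.

- A root has position 0 and size 1.
- If $|p(v)|<J$, the children of $v$ have positions $p(v)+1$ and $p(v)-1$. Both have size $s(v)/(q+q^{-1})$.
- If $|p(v)|=J$, both children have position $p(v)$ and size $s(v)/2$.

Put

$$\alpha(v)=s(v)q^{p(v)},\qquad\beta(v)=s(v)q^{-p(v)},\qquad M(v)=\alpha(v)+\beta(v).$$

Each of these three quantities is the sum of its values at the two children. We call $M(v)$ the *mass* of $v$. Every root has mass 2.

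List the internal nodes of the forest as $z_1,\dots,z_R$ in nondecreasing order of the common size of their children. Sizes decrease strictly down each tree, so every internal node precedes its ancestors. Fix numbers

$$1<\gamma_1<\dots<\gamma_R<\gamma_{R+1}=q.$$

Let $u,v$ be distinct nodes, neither an ancestor of the other. If their lowest common ancestor is $z_t$, let $u',v'$ be the children of $z_t$ whose subtrees contain $u,v$, respectively, and put $\Delta=p(u')-p(v')\in\{-2,0,2\}$. If they lie in different trees, put $t=R+1$ and $\Delta=0$. We call $t$ the *index* of the pair, and define

$$\omega(u,v)=\gamma_t\left(q^{-\Delta}\alpha(u)\beta(v)+q^{\Delta}\beta(u)\alpha(v)\right). \tag{7}$$

This expression is symmetric in $u$ and $v$. Replacing $u$ or $v$ by one of its children changes neither $t$ nor $\Delta$. Hence $\omega(u,v)$ is the sum of $\omega(x,y)$ over all leaves $x$ in the subtree of $u$ and $y$ in the subtree of $v$. Moreover, with $\theta=p(u)-p(v)-\Delta$,

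$$\omega(u,v)=\gamma_t\,s(u)s(v)\,(q^{\theta}+q^{-\theta})\ge2\gamma_t\,s(u)s(v). \tag{8}$$

Equality holds if $u,v$ are siblings or are both roots, since then $\theta=0$.

**The instance.** Let $L$ be a positive integer such that $LM(x)$ is an integer for every leaf $x$. The trees are identical, so $L$ can be chosen independently of $r$. Replace each leaf $x$ by a *class* of $LM(x)$ vertices. This gives $n=2Lr$ vertices. An edge between the classes of distinct leaves $x,y$ has weight

$$d(x,y)=\frac{\omega(x,y)}{M(x)M(y)},$$

and an edge inside a class has weight $\delta=\varepsilon/(8n^2)$. Call this instance $G(\varepsilon,r)$.

**Lemma 4.** *The instance $G(\varepsilon,r)$ is metric, and*

$$(1-5\varepsilon)\frac{n^2}{4}\le W^*\le W\le(1+\varepsilon)\frac{n^2}{4}.$$

*Proof.* For a leaf $x$, put $\pi_x=\alpha(x)/M(x)\in[\eta,1-\eta]$. For distinct leaves, define

$$d_0(x,y)=\pi_x(1-\pi_y)+(1-\pi_x)\pi_y\in[\eta,1].$$

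By (7),

$$q^{-2}d_0(x,y)\le d(x,y)\le q^3d_0(x,y). \tag{9}$$

In particular, $d(x,y)\ge\varepsilon/4>\delta$. This settles the triangle inequality for triples with at least two vertices in one class. For three distinct leaves $x,y,z$,

$$\begin{aligned}d_0(x,z)+d_0(z,y)-d_0(x,y)&=2\pi_z(1-\pi_x)(1-\pi_y)+2(1-\pi_z)\pi_x\pi_y\\&\ge2\eta\left[(1-\pi_x)(1-\pi_y)+\pi_x\pi_y\right]\ge2\eta^2.\end{aligned}$$

Using $d_0\le1$, (6) and (9), we obtain

$$d(x,z)+d(z,y)\ge q^{-2}(1+2\eta^2)\,d_0(x,y)\ge q^3d_0(x,y)\ge d(x,y).$$

Thus the instance is metric.

The values of $\alpha$ at the leaves sum to $r$, and so do the values of $\beta$. By (7), the edges between classes have total weight at most $q^3L^2r^2=q^3n^2/4$. The edges inside classes have total weight at most $\delta n^2=\varepsilon/8$. Hence $W\le(1+\varepsilon)n^2/4$.

It remains to find a large cut. Each child carries at least a fraction $1/(1+q^2)\ge1/3$ of its parent's mass. Starting from any node and moving away from position 0, one reaches position $\pm J$ within $J$ levels, and the position never changes after that. Every $J$ levels therefore multiply the total mass at positions other than $\pm J$ by at most $1-3^{-J}$.

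By the choice of $H$, the leaves at positions $\pm J$ carry at least a fraction $1-\varepsilon$ of the mass. By symmetry, each of the two positions accounts for at least $(1-\varepsilon)n/2$ vertices. Every edge between these two groups has weight at least

$$q^{-2}\left((1-\eta)^2+\eta^2\right)\ge(1-\varepsilon)(1-2\varepsilon).$$

A cut separating the groups has weight at least $(1-\varepsilon)^3(1-2\varepsilon)n^2/4\ge(1-5\varepsilon)n^2/4$. $\square$

By (9), each of the two groups in this proof has diameter at most $3\varepsilon$. They are the tight groups mentioned in the introduction.

**Lemma 5.** *In every run of the heuristic on $G(\varepsilon,r)$, when $r$ clusters remain, they are the vertex sets of the $r$ trees. The weight between any two of them is $2qL^2$.*

*Proof.* Two clusters inside one class have weight at most $\delta n^2=\varepsilon/8$ between them. Two clusters in different classes have weight at least $\varepsilon/4$. So the heuristic first assembles all the classes.

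Identify each node with the union of the classes in its subtree. By the additivity of $\omega$, the weight between disjoint nodes $u,v$ is $L^2\omega(u,v)$. We show by induction that the next $R$ merges create $z_1,\dots,z_R$, in this order.

Suppose that $z_1,\dots,z_{j-1}$ have been created. Both children of $z_j$ are then current clusters. Let $\sigma$ be their common size. By (8), the weight between them is $2\gamma_j\sigma^2L^2$.

Every current cluster is a root or a child of some $z_t$ with $t\ge j$, so its size is at least $\sigma$. The lowest common ancestor of two current clusters, if it exists, has not yet been created. Their index $t$ is therefore at least $j$, and it equals $j$ only for the two children of $z_j$. By (8), every other pair has weight at least

$$2\gamma_{j+1}\sigma^2L^2>2\gamma_j\sigma^2L^2.$$

The next merge must therefore create $z_j$.

After $R$ merges, only the roots remain. The equality case of (8) gives weight $2qL^2$ between any two of them. $\square$

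**Theorem 2.** *Under any tie-breaking rule, the approximation ratio of the edge contraction heuristic on metric instances is exactly 4/9.*

*Proof.* The ratio is at least 4/9 by Theorem 1. On $G(\varepsilon,3)$, Lemma 5 gives $W_c=4qL^2$, whichever pair is merged last. Lemma 4 gives $W^*\ge9(1-5\varepsilon)L^2$. Hence

$$\frac{W_c}{W^*}\le\frac49\cdot\frac{q}{1-5\varepsilon},$$

which tends to 4/9 as $\varepsilon\to0$. $\square$

The compromise heuristic of [7] stops contracting early and passes the smaller graph to another algorithm. The same instances limit any hybrid of this kind that contracts down to $o(n)$ clusters.

**Corollary 1.** *Suppose that an algorithm runs the edge contraction heuristic until $o(n)$ clusters remain and then returns a cut that splits no cluster. Its approximation ratio on metric instances is at most 1/2, even if it always finds the best such cut.*

*Proof.* Fix $\varepsilon$, and hence $L$. For large $r$, the algorithm reaches the stage of $G(\varepsilon,r)$ with $r=n/(2L)$ clusters. By Lemma 5, its cut has weight at most $(r^2/4)\cdot2qL^2=qn^2/8$. By Lemma 4, its ratio is at most $q/(2-10\varepsilon)$. Let $\varepsilon\to0$. $\square$

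## 5 The maximum k-cut version

As observed in [7], stopping at $k$ clusters gives a heuristic for the maximum $k$-cut problem. Lemma 1 of [7] implies that the weight left inside the clusters is at most $2W/(k+1)$. For weights of negative type, our Lemma 3 gives the best possible coefficient of $W/k$. We need one numerical inequality. Put

$$g(s,t)=\max\{s^2,\,t^2,\,2st\}.$$

**Lemma 6.** *For all $s_1,\dots,s_k\ge0$,*

$$\sum_{i,j=1}^k g(s_i,s_j)\ge\frac{16k}{9}\sum_{i=1}^k s_i^2.$$

*Proof.* By continuity, we may assume that all $s_i>0$. Define

$$h(\tau)=6\sum_{m\in\mathbb Z}(-1)^m e^{-|\tau-m\ln2|}.$$

This function is even and satisfies $h(\tau+\ln2)=-h(\tau)$. Summing two geometric series gives $h(\tau)=4e^{-\tau}-2e^{\tau}$ on $[0,\ln2]$. In particular, $|h|\le2$ everywhere.

The Fourier transform of $e^{-|\tau|}$ is $2/(1+\xi^2)$, so Poisson summation gives

$$h(\tau)=\frac{12}{\ln2}\sum_{\xi}\frac{\cos\xi\tau}{1+\xi^2},$$

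where $\xi$ runs over all odd integer multiples of $\pi/\ln2$. The coefficients are positive, and each kernel $\cos\xi(\tau-\tau')$ is positive semidefinite. Therefore

$$\sum_{i,j}s_is_j\,h(\ln s_i-\ln s_j)\ge0. \tag{10}$$

We claim that, for all $s,t>0$,

$$\frac{9g(s,t)-8s^2-8t^2}{st}\ge h\!\left(\ln\frac st\right). \tag{11}$$

By symmetry, assume that $x=s/t\ge1$.

- For $1\le x\le2$, the two sides are $18-8x-8/x$ and $4/x-2x$. Their difference is $6(x-1)(2-x)/x\ge0$.
- For $2\le x\le4$, both sides equal $x-8/x$.
- For $x\ge4$, the left side is $x-8/x\ge2$.

This proves (11). Apply it to $s_i,s_j$, multiply by $s_is_j$, and sum over all $i,j$. The lemma then follows from (10). $\square$

**Theorem 3.** *Let the weights be of negative type, and let $2\le k\le n$. When the edge contraction heuristic is stopped at $k$ clusters, the resulting $k$-cut has weight at least*

$$\left(1-\frac{9}{8k}\right)W.$$

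*If 3 divides $k$, this fraction of $W$ cannot be increased, even for Euclidean distances in unrestricted dimension.*

*Proof.* Let $C_1,\dots,C_k$ be the clusters, and put $s_i=\sqrt{w(C_i)}$. Lemma 3 in Case N gives $w(C_i,C_j)\ge g(s_i,s_j)$ for $i\ne j$. Also, $w(C_i)=g(s_i,s_i)/2$. By Lemma 6,

$$W\ge\frac12\sum_{i,j}g(s_i,s_j)\ge\frac{8k}{9}\sum_i w(C_i),$$

which is the stated bound.

For sharpness, take a regular simplex with $n=(4k/3)m$ vertices, where $m$ is a power of two. The heuristic stops with $k/3$ clusters of size $2m$ and $2k/3$ clusters of size $m$. As $m\to\infty$, the fraction of the weight inside the clusters tends to

$$\frac{4(k/3)+2k/3}{(4k/3)^2}=\frac9{8k}.\qquad\square$$

## 6 Conclusion

On metric instances, the guarantee of 1/3 for the edge contraction heuristic can be raised to 4/9 and no further. The heuristic thus remains below the Sahni-Gonzalez algorithms in the worst case, despite its good results on distance data in [7]. It can lose almost 5/9 of the optimum on an instance that is close to two tight groups, and solving the last $o(n)$ clusters exactly cannot lift its ratio above 1/2.

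The instances of Section 4 are very large, and we do not claim that they are Euclidean. For Euclidean distances, the constant 4/9 is sharp relative to the total weight, but the exact ratio relative to the optimum remains open. It would be especially interesting to know whether that ratio exceeds 1/2 in the plane.
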